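# Convex hierarchical partitions of polytopes with aspect ratio of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic optimization searches a nested sequence of partitions of the feasible set, and its standard guarantees depend on the aspect ratio of the cells. This paper determines, up to an absolute constant, the best Euclidean aspect ratio attainable with convex cells. For every polytope in $\mathbb R^n$ with aspect ratio $\kappa$, it is of order $\kappa+\sqrt n$, regardless of the number of facets or vertices. Moreover, no convex hierarchy does better than $\sqrt n$, so dyadic cubes are exactly optimal. The hierarchy that attains the optimal order comes with no bound on the number of children of a cell, and its cells at a given depth may differ in size. We therefore also give an explicit scheme that is binary after the first split and costs $O(mn)$ arithmetic operations per split for $m$ constraints. Its Euclidean aspect ratio is $O(\kappa\sqrt n)$, and in the maximum norm it is optimal up to an absolute constant for every polytope. For continuous piecewise affine functions with a unique minimizer, it yields an explicit geometric error bound.

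*Key words:* Optimistic optimization; hierarchical partition; aspect ratio; piecewise affine function.

## 1 Introduction

Deterministic optimistic optimization (DOO) [9] minimizes a function by repeatedly splitting the most promising cell of a hierarchical partition. Its analysis assumes that each cell lies in a ball and contains a concentric ball of comparable radius. The ratio of the two radii enters the resulting bounds with the dimension as exponent. For a box, bisection keeps this ratio bounded. For a general polytope, clipping the cells of a box can create arbitrarily thin pieces.

Xu, van den Boom, and De Schutter [13] apply DOO to continuous piecewise affine (PWA) functions on a polytope, using a Delaunay triangulation followed by edgewise subdivision. In dimension $n$, each simplex has at least $2^n$ children, and the shape constants depend on the worst initial simplex. They report knowing no other scheme with the required properties, and they leave the search for one to future work. This raises the question of how good a hierarchical partition of a polytope can be.

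Without convexity, the dyadic cubes of Christ [3] partition $\mathbb R^n$ with an aspect ratio independent of $n$; see also [8]. Voinov [12] constructs dyadic cubes with connected cells for convex bodies. Convex cells are harder to control, because a corner, once created, is inherited at every later depth. Balanced aspect ratio trees [6] use cuts from a fixed set of directions. Round convex partitions of regular polygons are studied in [4]. Nested partitions of a square with prescribed areas are studied in [1], with an aspect ratio that grows with the depth. The closest result is due to Pach and Tardos [11]: every planar convex body can be cut into $2^k$ convex pieces of equal area whose roundness is at least the smaller of $1/12$ and the roundness of the body. To our knowledge, the optimal dependence on the dimension for nested convex partitions has not been determined before.

We prove three results.

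1. Every convex hierarchy of a polytope has cells with Euclidean aspect ratio at least $\sqrt n$ (Theorem 6). Cubes attain this value.
2. Every polytope with Euclidean aspect ratio $\kappa$ has a convex hierarchy with aspect ratio $O(\kappa+\sqrt n)$ (Theorem 9). This order is optimal for each individual polytope. The theorem controls only the shapes of the cells, and not their number or relative sizes.
3. There is an explicit hierarchy with controlled cell sizes that is binary after the first split (Theorem 10). Its aspect ratio exceeds that of the polytope by at most a factor $960$ in the maximum norm, and $960\sqrt n$ in the Euclidean norm.

Sections 2 and 3 contain the definitions and the problem statement. Section 4 proves the lower bound and Section 5 the matching upper bound. Section 6 presents the binary scheme and applies it to PWA functions. Section 7 compares the results with simplicial partitions, and Section 8 gives conclusions.

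## 2 Preliminaries

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$. A polytope counts as one of its own faces, and $\operatorname{lin}F$ is the linear space parallel to the affine hull of a face $F$. Lower-dimensional polytopes are considered within their affine hulls. A vector $a$ is an *inner normal* of $Q$ at $x\in Q$ if $a\cdot(x'-x)\ge0$ for all $x'\in Q$.

**Definition 1 (Aspect ratio)** *The aspect ratio $\kappa_p(Q)$ of a polytope $Q$ is the least value of $R/r$ such that $Q$ contains an $\ell_p$-ball of radius $r$ and lies in the concentric ball of radius $R$. We write $\kappa=\kappa_2$.*

**Definition 2 (Convex hierarchy)** *A convex hierarchy of an $n$-dimensional polytope $\mathcal X$ is a tree of $n$-dimensional compact convex sets, called cells, with root $\mathcal X$. Each cell is the union of its finitely many children, which have disjoint interiors. The largest diameter at depth $h$ tends to $0$ as $h\to\infty$.*

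All cells are polytopes, since a child is the intersection of its parent with half-spaces that separate it from its siblings.

**Definition 3 (Sharpness)** *For a finite set $\mathcal A$ of unit vectors, let*
$$\gamma(\mathcal A)=\min\{|y| : a\cdot y\ge1\text{ for all }a\in\mathcal A\}. \tag{1}$$
*For a polytope $Q$ and $x\in Q$, let $\gamma(Q,x)$ be this value for the inner unit normals of the facets through $x$. Let $d(Q,x)$ be the dimension of the smallest face containing $x$.*

The minimizer in (1) lies in the span of $\mathcal A$, and $\gamma(\emptyset)=0$.

**Lemma 4** *(i) We have $\gamma(Q,x)\le\kappa(Q)$. A vector $y$ that is feasible for $\gamma(Q,x)$ satisfies $a\cdot y\ge1$ for every inner unit normal $a$ of $Q$ at $x$.*

*(ii) If $\mathcal A\perp\mathcal A'$, then $\gamma(\mathcal A\cup\mathcal A')^2=\gamma(\mathcal A)^2+\gamma(\mathcal A')^2$.*

*(iii) Suppose that $|\xi|\le2$, that $a\cdot\xi\ge0$ on $\mathcal A$, and that $a\cdot\xi\ge\frac12$ on $\mathcal A'$. Then $\gamma(\mathcal A\cup\mathcal A')\le5\gamma(\mathcal A)+4$.*

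**PROOF.** (i) If the balls of Definition 1 have center $c$, then $(c-x)/r$ is feasible. An inner unit normal is a nonnegative combination of the facet normals at $x$, and the coefficients sum to at least $1$ by the triangle inequality.

(ii) Problem (1) separates over the two spans.

(iii) If $y$ is optimal for $\mathcal A$, then $y+2(|y|+1)\xi$ is feasible for $\mathcal A\cup\mathcal A'$. □

## 3 Problem statement

Let $\mathcal X=\{x\in\mathbb R^n: Ax\le b\}$ be an $n$-dimensional polytope given by $m$ constraints. The objective $f$ is continuous and equals $\alpha_{(i)}^Tx+\beta_{(i)}$ on the $i$th of $N$ polyhedral subregions.

Given a hierarchy, DOO assigns to each cell $Q$ a representative point $x_Q$ and a number $\delta_Q\ge f(x_Q)-\min_Qf$. Each iteration expands a leaf that minimizes $f(x_Q)-\delta_Q$. Some leaf always contains a global minimizer $x^*$, so every expanded cell satisfies
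$$f(x_Q)-f(x^*)\le\delta_Q. \tag{2}$$
The cells satisfying (2) are counted by packing their inscribed balls [9]. We therefore study
$$\kappa^*(\mathcal X)=\inf_{\mathcal H}\ \sup_{Q\in\mathcal H}\kappa(Q),$$
where $\mathcal H$ ranges over the convex hierarchies of $\mathcal X$. Since the root is a cell, $\kappa^*(\mathcal X)\ge\kappa(\mathcal X)$.

## 4 Lower bound for convex cells

Every face of positive dimension must eventually be cut, and we may follow either side of the cut. We choose the side greedily, so that sums of normals grow slowly, as in the analysis of the perceptron [10].

**Lemma 5** *Let $Q$ be a cell and let $x\in Q$ have $d(Q,x)=k\ge1$. There are descendants $Q_+,Q_-$ of $Q$, a point $x'\in Q_+\cap Q_-$, and a vector $a\ne0$ such that:*

- *$d(Q_\pm,x')\ge k-1$;*
- *$\pm a$ is an inner normal of $Q_\pm$ at $x'$;*
- *every inner normal of $Q$ at $x$ is an inner normal of both $Q_\pm$ at $x'$.*

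**PROOF.** Let $F$ be the smallest face of $Q$ containing $x$. Consider the descendants of $Q$ at a depth where all diameters are smaller than that of $F$. One of them, $Q_+$, meets $F$ in a $k$-dimensional polytope $F_+\ne F$. Hence some facet $E$ of $F_+$ meets the relative interior of $F$.

The points of $E$ in that relative interior are limits of points of $F\setminus F_+$, so they belong to other descendants. One of these, $Q_-$, meets $E$ in a set of dimension $k-1$. Take $x'$ in the relative interior of this set, and take $a$ normal to a hyperplane separating $Q_+$ from $Q_-$. The last property holds because an inner normal of $Q$ at $x$ is an inner normal at every point of $F$. □

**Theorem 6** *Consider any convex hierarchy of $\mathcal X$.*

*(i) For each $2\le p\le\infty$, some cell $Q$ has $\kappa_p(Q)\ge n^{1/p}$. Dyadic cubes attain this bound.*

*(ii) For each $x\in\mathcal X$, some cell $Q$ has $\kappa(Q)^2\ge\gamma(\mathcal X,x)^2+d(\mathcal X,x)$.*

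**PROOF.** (i) Let $1/p+1/q=1$. Start at an interior point and apply Lemma 5 $n$ times, scaling each new normal so that $\|a\|_q=1$. For $1\le q\le2$, Clarkson's inequality reads
$$\|v+a\|_q^q+\|v-a\|_q^q\le2\big(\|v\|_q^q+\|a\|_q^q\big).$$
So at each step we can choose the side for which the $q$th power of the norm of the sum of the normals increases by at most $1$.

We end with a cell $Q$, a point $x\in Q$, and inner normals $a_1,\dots,a_n$ at $x$ with $\|\sum_ia_i\|_q\le n^{1/q}$. For balls as in Definition 1 with center $c$, each $a_i$ satisfies $a_i\cdot(c-x)\ge r$. Summing gives $nr\le n^{1/q}R$, as claimed. A cube has $R/r=n^{1/p}$.

(ii) Apply Lemma 5 with $|a|=1$, and let $y$ be optimal for $\gamma(Q,x)$. Label the two sides so that $a\cdot y\le0$, and let $y'$ be optimal for $\gamma(Q_+,x')$. By Lemma 4(i), $a\cdot y'\ge1$ and $y'$ is feasible for $\gamma(Q,x)$. Optimality of $y$ then gives $y\cdot(y'-y)\ge0$. Therefore
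$$|y'|^2\ge|y|^2+|y'-y|^2\ge|y|^2+\big(a\cdot(y'-y)\big)^2\ge|y|^2+1.$$
Starting from $(\mathcal X,x)$, repeat this $d(\mathcal X,x)$ times and use Lemma 4(i). □

## 5 Hierarchical partition of optimal order

Theorem 6(ii) suggests charging for the sharpness of a face and also for the cuts that it has yet to undergo. Define
$$\Phi(Q)=\max_{x\in Q}\big(\gamma(Q,x)^2+C_0\,d(Q,x)\big),\qquad C_0=204^2. \tag{3}$$
By Lemma 4(ii), $\Phi$ is additive over orthogonal products. We will split any polytope into small well-shaped cells without increasing $\Phi$. To do so, we use walls that meet the existing faces at right angles.

### 5.1 *Weighted sites on the faces*

Giving larger weights to sites on faces of smaller dimension is the protecting-ball idea from mesh generation [2]. Here we need a version in which the corners are controlled by an absolute constant. Two cases are treated together.

- *Flat case.* The set $\Omega$ is a polytope and $D(x,u)=|x-u|^2$. For a nonempty face $F$, let $L_F$ be its affine hull.
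- *Spherical case.* The set $\Omega$ consists of the unit vectors of a pointed polyhedral cone, and its faces are the traces of the nonzero faces of the cone. We put $D(x,u)=-2\log(x\cdot u)$, with value $+\infty$ if $x\cdot u\le0$. Let $L_F$ be the linear span of $F$.

Let $z_F(x)$ be $x$ minus its orthogonal projection onto $L_F$. Let $x_F$ be that projection, normalized in the spherical case. In both cases $D$ is a nondecreasing function of $|x-u|$. It is at least $|x-u|^2$, and it is asymptotic to $|x-u|^2$ at small distances. Furthermore,
$$D(x,u)=D(x,x_F)+D(x_F,u)\qquad\text{for }u\in F. \tag{4}$$

For a small parameter $\theta>0$, put $t_F=\theta^{1+\dim F}$ and $s=\theta^{2+\dim\Omega}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$ with $\Omega$ fixed, and they are uniform in $x$. Define
$$\psi_F(x)=\min_{u\in F}D(x,u)-t_F^2,\qquad \psi=\min_F\psi_F,\qquad U_F=\{u\in F:\psi(u)=-t_F^2\}.$$
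The set $U_F$ lies in the relative interior of $F$. Choose a maximal subset of $U_F$ with mutual distances at least $s$. Its elements are the *sites with carrier $F$*.

The *power* of such a site $u$ at $x$ is $D(x,u)-t_F^2$. A site of least power is *nearest* to $x$. Put $u^*=u$ in the flat case and $u^*=e^{t_F^2/2}u$ in the spherical case. The power of $u$ is at most that of another site $v$ on a half-space with inner unit normal
$$a_{uv}=\frac{u^*-v^*}{|u^*-v^*|}.$$
We call its boundary a *wall*. In the spherical case the nearest sites are those maximizing $u^*\cdot x$, and all walls pass through the origin.

**Lemma 7** *Let $\theta$ be sufficiently small, and let $u$ be a site with carrier $F$ that is nearest to $x\in\Omega$.*

*(a) We have $|u-x|=o(1)$, and every face containing $x$ contains $F$.*

*(b) If $v\ne u$ is also nearest to $x$, its carrier is either contained in $F$ or strictly contains $F$. We call the wall between $u$ and $v$ lateral in the first case and outer in the second.*

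*(c) For an outer wall, $z_F(x)\ne0$ and $a_{uv}=-\hat z_F(x)+o(1)$.*

*(d) The set $\mathcal A$ of normals $a_{uv}$ of the lateral walls through $x$ is parallel to $L_F$, and $\gamma(\mathcal A)\le19\sqrt{\operatorname{rank}\mathcal A}$.*

**PROOF.** Call a face $G$ *competitive* at $x$ if $\psi_G(x)\le\psi(x)+2s^2$. Since $\psi<0$, this implies $\operatorname{dist}(x,G)\le2t_G$. We claim that for every face $G'$,
$$G\text{ competitive at }x,\quad\operatorname{dist}(x,G')\le2t_G\quad\Longrightarrow\quad G\subseteq G'. \tag{5}$$
By Hoffman's bound [7], the distance to a nonempty intersection of two fixed polyhedra is at most a constant times the sum of the distances to them. Disjoint faces of $\Omega$ are a positive distance apart. So $E=G\cap G'$ is nonempty and $\operatorname{dist}(x,E)=O(t_G)$. If $E\ne G$, then $t_E\ge t_G/\theta$, and
$$\psi_E(x)\le O(t_G^2)-t_E^2<-t_G^2-2s^2\le\psi_G(x)-2s^2.$$
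This contradiction proves (5). The same inequality shows that the point of a competitive face $G$ closest to $x$ lies in no proper face of $G$. That point is therefore $x_G$.

Now let $G$ attain $\psi(x)$. For faces $E\subseteq G$, equation (4) gives
$$\psi_E(x_G)=\psi_E(x)-D(x,x_G)\ge-t_G^2.$$
By (5), only such faces can attain $\psi(x_G)$. Hence $x_G\in U_G$, and some site with carrier $G$ is within distance $s$ of $x_G$. By (4), its power at $x$ is at most $\psi(x)+2s^2$.

It follows that the carrier of every nearest site is competitive. Using (4) once more, we get $D(x_F,u)\le2s^2$, so
$$|u-x_F|\le2s. \tag{6}$$
Statement (a) follows from (5) and (6). For (b), apply (5) with $G$ the carrier of smaller dimension.

Next, let $v$ be nearest to $x$ with carrier $G\subsetneq F$. Its power equals that of $u$, which is $O(t_F^2)$. By (4) and (6),
$$|z_G(x)|=(1+o(1))t_G.$$
Also $u^*=x+O(t_F)$ and $v^*=x-z_G(x)+O(t_G^2+s)$. Therefore
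$$a_{uv}=\hat z_G(x)+o(1). \tag{7}$$
Exchanging the roles of the two sites proves (c).

It remains to prove (d). Lateral normals are parallel to $L_F$ because both sites lie in $F$. By (b), the carriers of nearest sites that are proper faces of $F$ form a chain $G_1\subsetneq\dots\subsetneq G_j$. For $i<l$,
$$\hat z_{G_i}(x)\cdot\hat z_{G_l}(x)=\frac{|z_{G_l}(x)|}{|z_{G_i}(x)|}=o(1).$$
Let $\mathcal A_0\subseteq\mathcal A$ consist of the normals arising from these carriers. By (7), $\operatorname{rank}\mathcal A_0\ge j$, and $2\sum_i\hat z_{G_i}(x)$ is feasible for $\mathcal A_0$. Thus $\gamma(\mathcal A_0)\le3\sqrt j$.

Put $\xi=(u-x_F)/s$, so that $|\xi|\le2$. By (4), every lateral wall through $x$ also passes through $x_F$. Since $u\in U_F$, the site $u$ is nearest to itself, and hence $a\cdot\xi\ge0$ on $\mathcal A_0$. Each remaining lateral wall bisects $u$ and another site with carrier $F$. It is at distance at least $s/2$ from $u$, so its normal satisfies $a\cdot\xi\ge\frac12$. If $\mathcal A\ne\emptyset$, Lemma 4(iii) gives
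$$\gamma(\mathcal A)\le15\sqrt j+4\le19\sqrt{\operatorname{rank}\mathcal A}.\qquad\square$$

### 5.2 *Refinement of a polytope*

The regions of nearest sites have controlled corners, but they can be very thin. We first cut them into exact orthogonal products. The sizes of the two factors can then be matched.

**Proposition 8** *Every $n$-dimensional polytope $P$ can be partitioned into finitely many polytopes $Q$ of arbitrarily small diameter such that*
$$\Phi(Q)\le\Phi(P),\qquad\kappa(Q)\le18\sqrt{\Phi(P)}.$$

**PROOF.** For a face $F$ of $P$, let $\mathcal A_F$ be the set of inner unit normals of the facets containing $F$, and put $\gamma_F=\gamma(\mathcal A_F)$. The cone
$$C_F=\{z\in(\operatorname{lin}F)^\perp:a\cdot z\ge0\text{ for all }a\in\mathcal A_F\}$$
is pointed. Its faces correspond to the faces $F'\supseteq F$ of $P$, and the face corresponding to $F'$ spans $\operatorname{lin}F'\cap(\operatorname{lin}F)^\perp$.

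Fix one sufficiently small $\theta$. Choose sites for $P$ in the flat case, and for every $C_F$ with $F\ne P$ in the spherical case. Using the sites of $C_F$, define
$$\varphi_F(z)=\max_uu^*\cdot z,\qquad N_F=\{z\in C_F:\varphi_F(z)\le1\}.$$
By Lemma 7(a),
$$|z|/2\le\varphi_F(z)\le2|z|\qquad\text{on }C_F. \tag{8}$$
We also put $N_P=\{0\}$.

*Step 1: Dissection into products.* We construct pieces $S$, each cut out of $P$ by walls and labeled by a face $F$, its *spine*. Pieces with empty interior are discarded. Two properties are maintained:

- (P1) Every face of $P$ that meets $S$ contains $F$.
- (P2) If $x\in S$ lies in a face $F'$ of $P$, then every wall of $S$ through $x$ has its normal in $\operatorname{lin}F'$.

The first pieces are the regions of nearest sites in $P$, with the carriers as spines. Both properties follow from Lemma 7(a).

Let $S$ have spine $F\ne P$, and put $T=S\cap F$. For small $\tau>0$, split $S$ into the *tip*
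$$\{x\in S:\varphi_F(z_F(x))\le\tau\}$$
and, for each site $u$ of $C_F$, the piece
$$\{x\in S:u^*\cdot z_F(x)=\varphi_F(z_F(x))\ge\tau\}. \tag{9}$$
The spine of (9) is the face $F'\supsetneq F$ corresponding to the carrier of $u$. Its new walls have normals $a_{uv}$, except for one *bottom wall* with normal $u$. Lemma 7(a), applied at $\hat z_F(x)$, shows that (P1) and (P2) are preserved.

If $T=\emptyset$, the tip is empty for small $\tau$. Otherwise, consider the constraints of $S$ that are active somewhere on $T$. By (P1) and (P2), each is a facet of $P$ containing $F$ or a wall with normal in $\operatorname{lin}F$. Hence $S$ coincides with $T+C_F$ near $T$. For small $\tau$, the tip is therefore the orthogonal product
$$T+\tau N_F, \tag{10}$$
and it meets only those walls of $S$ that meet $T$. The polytope $T$ is known before $\tau$ is chosen, so we may impose further smallness conditions on $\tau$ in Step 3.

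Repeat the construction on the pieces (9). The spines grow strictly, so the process terminates. A piece with spine $P$ already has the form (10), with any $\tau$. Thus $P$ is dissected into products (10).

*Step 2: Corners of $T$.* We show that
$$\gamma(T,x)\le40\sqrt{\dim T-d(T,x)}\qquad\text{for }x\in T. \tag{11}$$
Let $F_1\subsetneq\dots\subsetneq F_j=F$ be the successive spines leading to $T$. Put $W_1=\operatorname{lin}F_1$ and $W_i=\operatorname{lin}F_i\cap(\operatorname{lin}F_{i-1})^\perp$ for $i\ge2$. These spaces are mutually orthogonal. By (P1), $T$ is defined within the affine hull of $F$ by walls alone. We divide the normals of the walls through $x$ into groups.

Let $\mathcal A_i$ contain the lateral normals introduced together with $F_i$. By Lemma 7(d),
$$\mathcal A_i\subset W_i,\qquad\gamma(\mathcal A_i)\le19\sqrt{\operatorname{rank}\mathcal A_i}.$$
For $i\ge2$ we also have $\mathcal A_i\perp z_{F_{i-1}}(x)$, because spherical walls pass through the origin.

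Let $\mathcal B_i$ contain the outer normals introduced with $F_i$ and the bottom normal introduced with $F_{i+1}$. These two kinds cannot occur together at $x$. Indeed, the bottom wall is active only on the tip with spine $F_i$. By Lemma 7(c) and the choice of $\tau$, the outer walls introduced with $F_i$ miss that tip. For the same reason, $\mathcal B_j=\emptyset$. By Lemma 7(a) and (c), all members of a nonempty $\mathcal B_i$ are within $o(1)$ of a single vector $e_i=\pm\hat z_{F_i}(x)$.

By Lemma 7(a), $e_i$ is within $o(1)$ of $W_{i+1}$. It is also orthogonal to $\mathcal A_{i+1}$. So the spaces $\operatorname{span}\mathcal A_i$ and the lines $\mathbb Re_i$ are pairwise orthogonal up to $o(1)$. There are at most $2n+2$ of them. For small $\theta$, the rank of all the active normals therefore satisfies
$$\dim T-d(T,x)\ \ge\ k:=\sum_i\operatorname{rank}\mathcal A_i+\#\{i:\mathcal B_i\ne\emptyset\}.$$
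Let $y_i\in\operatorname{span}\mathcal A_i$ be optimal for $\gamma(\mathcal A_i)$, and put
$$y=2\sum_iy_i+2\sum_{i:\,\mathcal B_i\ne\emptyset}e_i.$$
Every active normal $a$ satisfies $a\cdot y\ge2-o(1)$, and $|y|\le(38+o(1))\sqrt k$. These estimates do not depend on the chosen values of $\tau$. This proves (11).

*Step 3: Matching the sizes.* Choose a maximal subset of $T$ with mutual distances at least $\tau$. Let $T'$ be the Voronoi cell in $T$ of one of its points $p$. The final cells are the sets
$$Q=T'+\tau N_F.$$
The set $T'$ lies within distance $\tau$ of $p$ and contains all points of $T$ within distance $\tau/2$ of $p$. By (8), $\operatorname{diam}Q\le6\tau$.

For small $\varrho$, inequality (11) shows that each vertex of $T$ is within distance $40\sqrt n\,\varrho$ of the center of a ball of radius $\varrho$ in $T$. By convexity, the same holds for every point of $T$. Taking $\tau$ small and $\varrho=\tau/(82\sqrt n)$, we find such a ball inside $T'$.

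The cone $C_F$ contains a unit ball whose center has norm $\gamma_F$. By (8), $\tau N_F$ contains a ball of radius $\tau/(2\gamma_F+2)$. Since $\Phi(P)\ge\max(C_0n,\gamma_F^2)$, we obtain
$$\kappa(Q)\le6\max\big(82\sqrt n,\ 2\gamma_F+2\big)\le18\sqrt{\Phi(P)}.$$

*Step 4: The potential.* Let $x\in T'$ and $\xi=(p-x)/\tau$. Then $|\xi|\le1$. The normals of $T$ at $x$ satisfy $a\cdot\xi\ge0$, and the normals of the Voronoi walls through $x$ satisfy $a\cdot\xi\ge\frac12$. Lemma 4(iii) and (11) give
$$\gamma(T',x)\le204\sqrt{\dim F-d(T',x)}.$$
Hence $\Phi(T')\le C_0\dim F$.

Let $z\in N_F$, and let $F'$ correspond to the smallest face of $C_F$ containing $z$. If $\varphi_F(z)<1$, then
$$\gamma(N_F,z)=\gamma_{F'},\qquad d(N_F,z)=\dim F'-\dim F.$$
If $\varphi_F(z)=1$, the additional active normals are the vectors $-u$ with $u$ nearest to $\hat z$. By Lemma 7(a), they are orthogonal to $\mathcal A_{F'}$ and within $o(1)$ of $-\hat z$. They increase $\gamma^2$ by at most $4$, by Lemma 4(ii), and they decrease $d$ by at least $1$. In both cases we obtain
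$$\Phi(N_F)\le\Phi(P)-C_0\dim F.$$
This also holds for $F=P$. Additivity of $\Phi$ now gives $\Phi(Q)\le\Phi(P)$. □

**Theorem 9** *Every $n$-dimensional polytope $\mathcal X$ satisfies*
$$\max\big(\kappa(\mathcal X),\sqrt n\big)\ \le\ \kappa^*(\mathcal X)\ \le\ 18\,\kappa(\mathcal X)+3700\sqrt n.$$

**PROOF.** The lower bound follows from Theorem 6(i) and the fact that the root is a cell. For the upper bound, apply Proposition 8 recursively, at least halving the diameter each time. Every cell has potential at most $\Phi(\mathcal X)$, and $\Phi(\mathcal X)\le\kappa(\mathcal X)^2+204^2n$ by Lemma 4(i). So every cell has aspect ratio at most $18\big(\kappa(\mathcal X)+204\sqrt n\big)$. □

## 6 Optimistic optimization with binary splits

The construction of Section 5 may give a cell very many children. We now describe a scheme that is cheap to generate.

### 6.1 *Binary partition of a polytope*

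Suppose that $\mathcal X$ contains the cube $c+[-r,r]^n$. A largest such cube can be found by linear programming. For the construction, normalize so that $c=0$, $r=1$, and all entries of $b$ equal $1$. The rows of $A$ then satisfy $\|A_i\|_1\le1$. Thus $g(x)=\max_iA_ix$ is $1$-Lipschitz in the maximum norm, and $\mathcal X=\{g\le1\}$.

We use the coordinates of Duffy [5] on the $2n$ pyramids on which $\|x\|_\infty=\pm x_j$. By symmetry it suffices to describe the pyramid of points $x=\lambda(y,1)$ with $\lambda\ge0$ and $y\in[-1,1]^{n-1}$. For a box $Y\subseteq[-1,1]^{n-1}$, put
$$Z(Y,\lambda_0,\lambda_1)=\{\lambda(y,1):y\in Y,\ \lambda_0\le\lambda\le\lambda_1\},\qquad M(Y)=\max_{y\in Y}g(y,1).$$
A set $Z(Y,\lambda_0,\lambda_1)\subseteq\mathcal X$ is a *slab*, and a set $\mathcal X\cap Z(Y,\lambda_0,\infty)$ is a *column*. Both are convex. Halving a side of $Y$ is a hyperplane cut, and so is cutting at a given height $\lambda$.

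**Algorithm 1** Binary partition

1. Split $\mathcal X$ into the cube $[-\frac1{16},\frac1{16}]^n$ and $2n$ columns with $Y=[-1,1]^{n-1}$ and $\lambda_0=\frac1{16}$.
2. While a column has $\lambda_0M(Y)\le\frac14$, cut it at height $2\lambda_0$, and then halve in turn the $n-1$ sides of the base of the upper part. All cells created so far have *stage* $0$.
3. For $\ell=0,1,\dots$, put $\varepsilon=2^{-\ell}$ and apply a round of $n$ successive cuts to each current cell:
   - For a cube, halve its $n$ sides.
   - For a slab, halve the sides of its base, and then its height.
   - For a column, halve the sides of its base. Then cut each resulting column, with base $Y'$, at height $(1-\varepsilon/4)/M(Y')$.

   The cells produced by the last cut have stage $\ell+1$. The intermediate cells have stage $\ell$.

**Theorem 10** *Let $R=\max_{x\in\mathcal X}\|x-c\|$ in an arbitrary norm, and let $R_\infty$ be its value in the maximum norm. Algorithm 1 produces a convex hierarchy in which the root has $2n+1$ children and every other cell has two. Moreover:*

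*(i) A cell of stage $\ell$ has diameter at most $15\cdot2^{-\ell}R$. It contains a cube of half-side $2^{-\ell}r/64$, whose center is taken as its representative point.*

*(ii) Each branch has at most $1+n\log_2(16R_\infty/r)$ cells of stage $0$ and exactly $n$ cells of each later stage.*

*(iii) The children of a cell and their representative points are computed with $O(mn)$ arithmetic operations.*

*In particular, for each $1\le p\le\infty$, a suitable choice of $c$ and $r$ gives $\kappa_p(Q)\le960\,n^{1/p}\kappa_p(\mathcal X)$ for all cells $Q$.*

**PROOF.** We use the normalization above. Between rounds every base is a cube, and we denote its side by $w$.

Each pass of step 2 preserves the relations $\lambda_0w=\frac18$ and $\lambda_0M(Y)\le\frac12$. In particular, the slabs that it creates lie in $\mathcal X$. Since $M(Y)\ge1/R_\infty$, a branch undergoes at most $\log_2(8R_\infty)$ passes. This proves (ii). When step 2 ends, each column satisfies
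$$\lambda_0g(y,1)\ge\lambda_0M(Y)-\lambda_0w>\tfrac18\qquad\text{for }y\in Y,$$
so $\lambda\le8\lambda_0$ throughout the column.

We claim that at the start of round $\ell$,
$$\varepsilon/8\le\lambda w\le\varepsilon\qquad\text{throughout each slab and column}, \tag{12}$$
$$\lambda_0M(Y)\le1-\varepsilon/2,\quad\lambda\le(1+7\varepsilon)\lambda_0\qquad\text{throughout each column}, \tag{13}$$
$$\varepsilon/32\le\lambda_1-\lambda_0\le14\varepsilon\lambda_0\qquad\text{for each slab}. \tag{14}$$
These hold for $\ell=0$. Halving preserves (12), and it preserves (14) for the descendants of slabs.

Consider a column, and put $\varepsilon'=\varepsilon/2$ and $\lambda_1=(1-\varepsilon'/2)/M(Y')$. Since $M(Y')\le M(Y)$, we have
$$\frac{\lambda_1}{\lambda_0}\ge\frac{1-\varepsilon'/2}{1-\varepsilon'}\ge1+\frac{\varepsilon'}2.$$
As $\lambda_0\ge\frac1{16}$, the new slab has height at least $\varepsilon'/32$. It lies in the old column, so its height is at most $14\varepsilon'\lambda_0$. On the new column, (12) gives $\lambda_1g(y,1)\ge1-3\varepsilon'/2$. Since $\varepsilon'\le\frac12$, this yields
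$$\lambda\le\frac{\lambda_1}{1-3\varepsilon'/2}\le(1+6\varepsilon')\lambda_1.$$
The claim follows by induction.

Now take any slab or column of stage $\ell$, including the intermediate ones and those of step 2. It contains $Z(Y,\lambda_0,\lambda_0+\varepsilon/32)$, and each side $w_i$ of its base satisfies $\lambda_0w_i\ge\varepsilon/16$. Let $\bar y$ be the center of $Y$. If $x$ is within $\varepsilon/64$ of $(\lambda_0+\varepsilon/64)(\bar y,1)$ in the maximum norm, then
$$\lambda_0\le x_n\le\lambda_0+\varepsilon/32,\qquad|x_i-\bar y_ix_n|\le\varepsilon/32\le x_nw_i/2.$$
So $x$ lies in the cell, which gives the required cube.

For the diameter, let $x=\lambda(y,1)$ and $x'=\lambda'(y',1)$ lie in a cell of round $\ell$, with $\lambda'\le\lambda$. Then
$$x-x'=(1-\lambda'/\lambda)x+\lambda'(y-y',0).$$
By (13) and (14), the first term has norm at most $14\varepsilon R$. By (12), the second lies in $\varepsilon[-1,1]^n\subseteq\varepsilon\mathcal X$, so it has norm at most $\varepsilon R$. The cells of steps 1 and 2 have diameter at most $2R$. For the root and the descendants of the central cube, (i) is immediate.

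Statement (iii) follows from the formula
$$M(Y)=\max_i\Big(A_i(\bar y,1)+\tfrac12\sum_{j<n}|A_{ij}|w_j\Big).$$
Finally, an $\ell_p$-ball of radius $r_p$ contains a cube of half-side $n^{-1/p}r_p$, and a cube contains the $\ell_p$-ball whose radius is its half-side. Together with (i), this gives the last assertion. □

For $p=\infty$ the hierarchy is thus optimal within a factor $960$ for every polytope. For $2\le p<\infty$, Theorem 6(i) shows that it is optimal within a factor $960\,\kappa_p(\mathcal X)$.

### 6.2 *Error bound for PWA functions*

Put $\alpha=\max_i\|\alpha_{(i)}\|_1$, which is a Lipschitz constant of $f$ in the maximum norm. If the minimizer $x^*$ is unique, piecewise affinity gives a constant $\mu>0$ with $f(x)-f(x^*)\ge\mu\|x-x^*\|_\infty$ on $\mathcal X$.

**Corollary 11** *Assume that $x^*$ is unique. Run DOO on the hierarchy of Algorithm 1 with $\delta_Q=15\alpha R_\infty2^{-\ell}$ for cells of stage $\ell$. For every integer $L\ge1$, the best point found has error at most $15\alpha R_\infty2^{-L}$ once the number of iterations is at least*
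$$n\Big(1+\frac{960\,\alpha R_\infty}{\mu r}\Big)^n\Big(L+\log_2\frac{16R_\infty}{r}\Big).$$

**PROOF.** By (2), the representative point of an expanded cell is within $\delta_Q/\mu$ of $x^*$. Fix a stage and a position within that stage along a branch. The corresponding cells have disjoint interiors. Comparing the volumes of their inscribed cubes shows that at most $(1+960\alpha R_\infty/(\mu r))^n$ of them are expanded.

By Theorem 10(ii), the stages below $L$ have at most $1+n\log_2(16R_\infty/r)+n(L-1)$ positions. So a cell of stage at least $L$ has been expanded, and (2) gives the error bound. □

**Remark 12** *The bound does not involve the number of subregions, facets, or vertices. Some assumption on the set of minimizers is needed for this count. For $f(x)=|x_1|$ on $[-1,1]^2$, the number of cells of stage $\ell$ satisfying (2) has order $2^\ell$. The statement in [13, Section 5.2] that the near-optimality dimension is zero therefore also requires such an assumption.*

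## 7 Comparison with simplicial partitions

It is classical that an $n$-simplex has aspect ratio at least $n$ in every norm. To see this, let $c$ be the center of the two balls, and choose a vertex $v$ whose barycentric coordinate at $c$ is $\omega\le1/(n+1)$. The point $c-(r/R)(v-c)$ lies in the simplex, so $\omega\ge(r/R)(1-\omega)$. Hence $R/r\ge n$.

Consequently, on polytopes whose aspect ratio is bounded in the norm considered, every simplicial scheme is worse than Algorithm 1 by a factor of order at least $\sqrt n$ in the Euclidean norm, and at least $n$ in the maximum norm. These comparisons are asymptotic, and our absolute constants have not been optimized.

There is also a difference in fixed dimension. Any triangulation of a regular $m$-gon on its own vertices contains a triangle formed by three consecutive vertices. This triangle has aspect ratio of order $m$, and edgewise subdivision reproduces its shape at every depth. The bounds of Theorems 9 and 10 do not depend on $m$.

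## 8 Conclusions

We have shown that the best Euclidean aspect ratio of a convex hierarchy of a polytope is of order $\kappa+\sqrt n$, and that no convex hierarchy is rounder than dyadic cubes. We have also given an explicit scheme, binary after the first split, whose aspect ratio in the maximum norm is optimal up to an absolute constant. The optimality statements concern the shapes of cells. They are not lower bounds on the number of function evaluations.

It remains open whether the Euclidean order $\kappa+\sqrt n$ can be attained with binary splits, or with cells of comparable size at each depth. Under these restrictions our upper bound is $O(\kappa\sqrt n)$.

## References

[1] M. de Berg, K. Onak, and A. Sidiropoulos. Fat polygonal partitions with applications to visualization and embeddings. arXiv:1009.1866, 2010.

[2] S.-W. Cheng, T.K. Dey, and J.R. Shewchuk. *Delaunay Mesh Generation.* CRC Press, 2012.

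[3] M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloquium Mathematicum*, 60/61:601–628, 1990.

[4] M. Damian and J. O'Rourke. Partitioning regular polygons into circular pieces I: Convex partitions. arXiv:cs/0304023, 2003.

[5] M.G. Duffy. Quadrature over a pyramid or cube of integrands with a singularity at a vertex. *SIAM Journal on Numerical Analysis*, 19(6):1260–1262, 1982.

[6] C.A. Duncan, M.T. Goodrich, and S. Kobourov. Balanced aspect ratio trees: Combining the advantages of $k$-d trees and octrees. *Journal of Algorithms*, 38(1):303–333, 2001.

[7] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[8] T. Hytönen and A. Kairema. Systems of dyadic cubes in a doubling metric space. *Colloquium Mathematicum*, 126(1):1–33, 2012.

[9] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, pages 783–791, 2011.

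[10] A.B.J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[11] J. Pach and G. Tardos. Cutting a convex body into fat parts and approximating Euclidean distance by graph distances. arXiv:2609.20702, 2026.

[12] G. Voinov. Optimal-diameter partitions into regions of the prescribed measure. arXiv:2609.23867, 2026.

[13] J. Xu, T. van den Boom, and B. De Schutter. Optimistic optimization for continuous nonconvex piecewise affine functions. *Automatica*, Article 109476, 2021.
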